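# The Exact Minimax Error for Clustering High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering is a basic task in high-dimensional statistics. For a mixture of two Gaussians in $\mathbb R^p$ with an $s$-sparse discriminant vector, Cai, Ma and Zhang found the order of the minimax excess mis-clustering error, under conditions on the covariance matrix, the separation, the sample size and an initial estimator. We determine this error up to a factor $1+o(1)$, without those conditions, whenever $s\to\infty$ and $p/s\to\infty$. At every sample size $n$, the minimax error is asymptotically the Bayes error of a less separated mixture, whose negentropy is smaller by $s\log(p/s)/n$. We obtain the minimax risk for the discriminant vector in the same form. For any fixed number of classes we give a variational formula, which is exact when $s\log(p/s)/n$ is below an explicit constant. The upper bounds are attained by a tournament among candidate supports, which adapts to $s$ but takes exponential time.

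*MSC 2020 subject classifications:* Primary 62H30; secondary 62C20.

*Keywords and phrases:* Gaussian mixture, sparse discriminant vector, mis-clustering error, sharp minimax constant, negentropy.

## 1. Introduction

Clustering seeks the groups in a sample that carries no labels. Gaussian mixtures are the standard model for this task, and they allow any method to be compared with a Bayes rule. When the variables outnumber the observations, the Bayes rule can be learned only under a structural assumption such as sparsity. This paper determines how much accuracy is lost in learning it.

Consider first $n$ independent copies of $Z\in\mathbb R^p$, where
$$P(Y=2)=\omega,\quad P(Y=1)=\bar\omega=1-\omega,\qquad Z\mid Y=j\sim N_p(\mu_j,\Sigma),\tag{1.1}$$
and the label $Y$ is hidden. Put $\beta=\Sigma^{-1}(\mu_1-\mu_2)$ and $\Delta^2=\beta^\top\Sigma\beta$. The Bayes rule thresholds $\beta^\top Z$ and has error
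$$R_{\rm opt}=R_\omega(\Delta)=\bar\omega\,\Phi\Big(\frac{\log(\omega/\bar\omega)}{\Delta}-\frac\Delta2\Big)+\omega\,\Phi\Big(-\frac{\log(\omega/\bar\omega)}{\Delta}-\frac\Delta2\Big),$$
with $R_\omega(0)=\omega\wedge\bar\omega$. The mis-clustering error $R(G)$ of a rule $G$ is its probability of error on a new observation, minimized over permutations of the labels.

Suppose that $\beta$ has at most $s$ nonzero entries. Cai, Ma and Zhang [4] proved that their penalized EM algorithm, CHIME, achieves $R(\hat G)-R_{\rm opt}\lesssim s\log p/n$ and $\|\hat\beta-\beta\|_2^2\lesssim s\log p/n$, and that these orders are minimax. They assume bounds on the eigenvalues of $\Sigma$ and on $\|\beta\|_1$, a sufficiently large $\Delta$, and $s=o(\sqrt{n/\log p})$. They also need an accurate initial value, which they construct when $n\gg s^{12}\log p$.

We replace these orders by an asymptotic identity. Let $\mathcal N_\omega(\Delta)$ be the negentropy of $\bar\omega N(0,1)+\omega N(\Delta,1)$, that is, its Kullback–Leibler divergence from the normal law with the same mean and variance. It increases strictly with $\Delta$. Define $\gamma$ and $\Delta_\gamma$ by
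$$\gamma=\frac{s\log(p/s)}n,\qquad \mathcal N_\omega(\Delta_\gamma)=\big(\mathcal N_\omega(\Delta)-\gamma\big)_+ .\tag{1.2}$$
Fix any $\omega\in(0,1)$ and $\Delta>0$, and let $s\to\infty$ and $p/s\to\infty$, with $n$ arbitrary. We prove that
$$\inf_{\hat G}\ \sup\ E\{R(\hat G)-R_{\rm opt}\}=(1+o(1))\,\{R_\omega(\Delta_\gamma)-R_\omega(\Delta)\}.\tag{1.3}$$
The supremum covers all models (1.1) with this $(\omega,\Delta)$, an $s$-sparse $\beta$ and any $\Sigma\succ0$.

When $\gamma\to0$, the right side is asymptotic to $C(\omega,\Delta)\gamma$ with an explicit constant. The same constant is exact under the restrictions of [4]. When $\gamma\ge\mathcal N_\omega(\Delta)$, no method asymptotically improves on a constant rule in the worst case. For $K$ classes with jointly sparse discriminant vectors, the constant becomes the largest eigenvalue of $J^{-1}H$, where $J$ is an information matrix and $H$ is determined by the Bayes boundaries.

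These results concern statistical accuracy. Our procedure enumerates supports, whereas CHIME is efficient once initialized. See [7] for evidence of computational barriers in sparse mixtures.

Earlier results on sparse clustering give orders of magnitude. Isotropic mixtures are treated in [1], a general covariance matrix in [2], and detection and feature selection in [21]. The recent paper [25] extends the analysis of [4] to $K$ classes and unknown monotone transformations. It obtains the order $s\log(np)/n$, again with conditions on the eigenvalues, the separation, the sparsity and the initial value. Mixtures with unknown covariance and no sparsity are studied in [5, 3], and asymptotic error rates in fixed dimension go back to [15]. For sparse regression with an isotropic Gaussian design, the sharp minimax constant was found in [20, 8]. Our lower bound is related to the all-or-nothing phenomenon of [18, 13]. We know of no earlier sharp constant for the problem of [4].

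Section 2 describes the model and the procedure for $K$ classes. Section 3 gives the upper and lower bounds. Section 4 specializes them to two classes, and Section 5 contains the proofs.

## 2. Methodology

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, $\|\cdot\|$ for the operator norm, $\|v\|_A^2=v^\top Av$ and $[h]=\{1,\dots,h\}$. The density of $N(0,\Gamma)$ is $\phi_\Gamma$, and $\phi=\phi_I$. The letter $W$ denotes a standard normal vector independent of everything else. For a subspace $U\subseteq\mathbb R^p$, we put $Z_U=A^\top Z$, where the columns of $A$ are any basis of $U$. For positive sequences, $a_n\sim b_n$ means $a_n/b_n\to1$.

### 2.1. The Gaussian mixture model

Fix $K\ge2$. A *parameter* $\theta$ consists of positive weights $\omega_j$ summing to one, distinct means $\mu_j$ and a matrix $\Sigma\succ0$. It defines the law $P=P_\theta$ by
$$P(Y=j)=\omega_j,\qquad Z\mid Y=j\sim N_p(\mu_j,\Sigma),\qquad j\in[K].$$
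Its Bayes rule is $G_\theta$, with error $R_{\rm opt}$. The vectors $\beta_j=\Sigma^{-1}(\mu_j-\mu_1)$ span the *discriminant space* $\mathcal B$, of dimension $r\le K-1$. We call $\theta$ *$s$-sparse* if the union of their supports has at most $s$ elements.

Let $\mu=EZ$, $V=\operatorname{Cov}(Z)$ and $P^{\rm g}=N_p(\mu,V)$. Choose a $p\times r$ matrix $B$ with range $\mathcal B$ and $B^\top VB=I$, and put $T=B^\top(Z-\mu)$. Then
$$T\mid Y=j\sim N_r(a_j,\Gamma),\qquad \sum_j\omega_ja_j=0,\qquad \Gamma=I-\sum_j\omega_ja_ja_j^\top\succ0,$$
where the $a_j$ are distinct and span $\mathbb R^r$. We call $\vartheta=(\omega_j,a_j)_{j\le K}$ the *shape* of $\theta$. It is defined up to an orthogonal transformation. For $K=2$ it is equivalent to $(\omega,\Delta)$.

For a symmetric $r\times r$ matrix $Q$ with $0\preceq Q\preceq I$, let
$$T_Q=Q^{1/2}T+(I-Q)^{1/2}W,$$
and let $f_Q$ be its density. Write $\mathcal R(Q)$ for the Bayes error in predicting $Y$ from $T_Q$, and put
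$$\mathcal N(Q)=\mathrm{KL}(f_Q\,\|\,\phi),\qquad D(Q)=\mathcal N(I)-\mathcal N(Q).$$
These quantities describe every linear projection of the data. Let $\Pi_U$ be the $V$-orthogonal projection onto $U$, and set $Q(U)=B^\top V\Pi_UB$ and $D(U)=D(Q(U))$. Let $g_U(Z)$ be the likelihood ratio of $P$ to $P^{\rm g}$ based on $Z_U$, and let $\xi_U=\log(g_{\mathbb R^p}/g_U)(Z)$.

**Lemma 2.1.** *Let $Q=Q(U)$. The mixtures $Z_U$ and $T_Q$ have the same Bayes error and the same Mahalanobis distances between their components. Moreover $E\log g_U=\mathcal N(Q)$, $E\xi_U=D(Q)$, and*
$$\log E\exp\{\lambda(\xi_U-E\xi_U)\}\le C\lambda^2\operatorname{tr}(I-Q),\qquad|\lambda|\le c.\tag{2.1}$$
*The constants $c,C>0$ are uniform over compact sets of shapes.*

### 2.2. A clustering procedure based on a tournament

The procedure looks for a subspace of small dimension that loses little negentropy, and then fits a mixture on that subspace.

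All fits use minimum distance estimation [6]. For a sample $\mathcal D$ with empirical law $P_{\mathcal D}$, let $\mathrm{Fit}_d(\mathcal D)$ be a $d$-sparse parameter $\theta'$ that minimizes
$$\sup_A|P_{\theta'}(Z\in A)-P_{\mathcal D}(A)|$$
to within $1/|\mathcal D|$. Here $A$ ranges over half-spaces whose normal has at most $2d$ nonzero entries. To ensure measurability, we take $\theta'$ from a fixed countable dense set. We omit $d$ when it equals the dimension of the data.

Each support $S\subseteq[p]$ is fitted on a pilot sample, using only the coordinates in $S$. This gives a discriminant space $\tilde{\mathcal B}_S$, which we regard as a subspace of $\mathbb R^p$, and a fitted density $\tilde f_S$ for $Z_{\tilde{\mathcal B}_S}$. Let $y_1,\dots,y_m$ be the projections onto $\tilde{\mathcal B}_S$ of a new batch of $m\ge K$ observations. The *score* of $S$ on this batch is
$$\Lambda_S=\frac{\prod_{i}\tilde f_S(y_i)}{\sup_{a,\Gamma'}\prod_{i}\phi_{\Gamma'}(y_i-a)}.\tag{2.2}$$

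**Algorithm 1.** The inputs are the data, $K$, a number $\eta\in(0,1/40]$ and an integer $k\ge2$.

1. Split the data into $\mathcal D_1,\mathcal D_2,\mathcal D_3$, with $|\mathcal D_1|=|\mathcal D_3|=\lceil\eta n\rceil$.
2. For each $d\le p$ of the form $\lceil(1+\eta)^i\rceil$, $i=0,1,\dots$, do the following.
   - (a) Store the discriminant space of $\mathrm{Fit}_d(\mathcal D_2)$.
   - (b) Put $L=\lceil(1+4\eta)d\log(ep/d)/\log k\rceil$ and $m=\lfloor|\mathcal D_2|/L\rfloor$. If $m<K$, go to the next $d$. Otherwise form $L$ disjoint batches of size $m$ from $\mathcal D_2$. Fit every support of size $d$ on $\mathcal D_1$ and give it weight one.
   - (c) In round $\ell=1,\dots,L$, draw supports $S_1,\dots,S_k$ independently, with probabilities proportional to the weights. Put $U_\ell=\tilde{\mathcal B}_{S_1}+\dots+\tilde{\mathcal B}_{S_k}$. A support $S$ *wins* the round if $\Lambda_S>\max_i\Lambda_{S_i}$ on batch $\ell$. Multiply the weight of every winner by $k$.
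   - (d) Choose $k$ rounds independently and uniformly, and store their spaces $U_\ell$.
3. Let $\hat U$ be the sum of all stored spaces. Apply $\mathrm{Fit}$ to the projections $Z_{\hat U}$ of $\mathcal D_3$. Output the Bayes rule $\hat G$ of the fitted mixture.

**Remark 1.** Negentropy is a classical index for projection pursuit [11]. The score (2.2) is a split likelihood ratio in the sense of [22]. Its mean is at most one under every Gaussian law, so $V$ need not be estimated. The weight updates follow the weighted majority method [12], and the sequential use of the sample recalls the entropy bounds of [24]. The additional observation here is that, in most rounds, either a correct support wins or the *span* of the sampled competitors is already accurate. The total weight grows too slowly for a correct support to keep winning.

## 3. Theoretical Analysis

Let $\Theta_p(s,\vartheta)$ be the set of all $s$-sparse parameters with shape $\vartheta$. Throughout, $\vartheta$ ranges over a fixed compact set $\mathcal K$ of shapes with the same $K$ and $r$, and
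$$s\to\infty,\qquad p/s\to\infty,\qquad\gamma=s\log(p/s)/n.\tag{3.1}$$
Unless stated otherwise, the constants $c,C$ depend only on $\mathcal K$, and limits are uniform in $\vartheta$ and $\theta$. The minimax excess error will be
$$\mathcal E(\gamma)=\max\{\mathcal R(Q)-\mathcal R(I):\ 0\preceq Q\preceq I,\ D(Q)\le\gamma\}.\tag{3.2}$$

Two matrices govern $\mathcal E$ near zero. Put $p_j=\omega_j\phi_\Gamma(\cdot-a_j)$, and let $\mathcal C_j$ be the closure of the set where $p_j>\max_{l\ne j}p_l$. With $w_{jl}=\Gamma^{-1}(a_j-a_l)$, define
$$J=E\big[\nabla\log f_I(T)\,\nabla\log f_I(T)^\top\big]-I,\qquad H=\sum_{j<l}\frac{w_{jl}w_{jl}^\top}{|w_{jl}|}\int_{\mathcal C_j\cap\,\mathcal C_l}p_j .$$
The integrals are with respect to $(r-1)$-dimensional Hausdorff measure.

**Lemma 3.1.**

*(a) The functions $\mathcal N$ and $\mathcal R$ are continuous in $(\vartheta,Q)$, and $\nabla\mathcal N(Q)\succ0$ for $Q\succ0$. Also $\nabla\mathcal N(I)=J/2$ and $\nabla\mathcal R(I)=-H/2$.*

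*(b) We have $D(Q)\asymp\operatorname{tr}(I-Q)$ and $0\le\mathcal R(Q)-\mathcal R(I)\le CD(Q)$.*

*(c) As $\gamma\to0$, $\mathcal E(\gamma)/\gamma\to\lambda_{\max}(J^{-1}H)>0$. Moreover $\mathcal E(\gamma)\asymp\gamma\wedge1$, and $\mathcal E((1\pm\epsilon)\gamma)/\mathcal E(\gamma)\to1$ as $\epsilon\to0$, uniformly in $\gamma>0$.*

### 3.1. Upper bounds

The analysis rests on two lemmas. The first concerns a single fit. Call a parameter *$c_0$-regular* if its weights are at least $c_0$ and the Mahalanobis distances between its means lie in $[c_0,1/c_0]$.

**Lemma 3.2.** *Let $\theta$ be a $c_0$-regular, $d$-sparse parameter on $\mathbb R^{p'}$, and let $\tilde\theta=\mathrm{Fit}_d$ be computed from $n'$ observations. There is a random variable $\delta\ge0$ with $E\delta^4\le C\{d\log(ep'/d)/n'\}^2$ for which the following hold. The constants may depend on $c_0$.*

*(a) $R(G_{\tilde\theta})-R_{\rm opt}\le C\delta^2$.*

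*(b) If $\delta\le c$, then $\max_j\|\tilde\beta_j-\beta_j\|_V\le C\delta$ after relabelling $\tilde\theta$. In addition, the law of $Z_{\tilde{\mathcal B}}$ under $\theta$ has Kullback–Leibler divergence at most $C\delta^2$ from its law under $\tilde\theta$.*

*(c) If the shape of $\theta$ is in $\mathcal K$, then $D(\tilde{\mathcal B})\le C\delta^2$.*

The second lemma concerns one round. Let $S^*$ contain the supports of all the $\beta_j$. The coordinates in $S^*$ form a mixture with the same shape and the same discriminant vectors as $Z$. Let $\delta_*$ be the variable of Lemma 3.2 for the pilot fit on $S^*$.

**Lemma 3.3.** *Condition on $\mathcal D_1$, and suppose that $m\delta_*^2\le1$. Fix supports $S_1,\dots,S_k$ such that $U=\sum_i\tilde{\mathcal B}_{S_i}$ satisfies $mD(U)>(1+\eta)\log k$. On a new batch of size $m$,*
$$P\Big(\Lambda_{S^*}>\max_i\Lambda_{S_i}\Big)\ge1-k^{-\eta/4}-\frac C{\eta^2\log k}-\frac Cm .$$

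Let $\gamma_*$ be the smallest loss of negentropy that can merge two classes:
$$\gamma_*=\min\{D(Q):\ \vartheta\in\mathcal K,\ 0\preceq Q\preceq I,\ Q(a_j-a_l)=0\text{ for some }j\ne l\}.$$
It is positive by Lemma 3.1(b).

**Proposition 3.1.** *Assume (3.1) and $\gamma\le\gamma_*$. Fix $\eta$ and $k\ge k_0(\eta,\mathcal K)$. Then $\dim\hat U$ is bounded by a deterministic quantity that is $o(n\gamma)$, and*
$$P\{D(\hat U)>(1+15\eta)\gamma\}\le(1-\eta)^k+o(1).$$
*Also $E\,D(\hat U)^2\le C\gamma^2$ for all large $n$.*

**Theorem 3.1.** *Assume (3.1) and $\limsup\gamma<\gamma_0<\gamma_*$. For every $\epsilon>0$ there are $\eta$ and $k$, depending only on $\epsilon$, $\gamma_0$ and $\mathcal K$, with the following property. For all large $n$, all $\vartheta\in\mathcal K$ and all $\theta\in\Theta_p(s,\vartheta)$, Algorithm 1 satisfies*
$$E\,R(\hat G)-R_{\rm opt}\le(1+\epsilon)\,\mathcal E(\gamma).$$
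*The same bound holds for $R(\hat G)-R_{\rm opt}$ with probability at least $1-\epsilon$.*

### 3.2. Lower bounds

**Theorem 3.2.** *Assume (3.1), with no restriction on $n$. For every $\epsilon>0$,*
$$\inf_{\hat G}\sup_{\theta\in\Theta_p(s,\vartheta)}P_\theta\big\{R(\hat G)-R_{\rm opt}\ge(1-\epsilon)\,\mathcal E(\gamma)\big\}\to1.$$
*The infimum is over all clustering rules, which may be nonlinear and may depend on $s$ and $\vartheta$.*

The two theorems and Lemma 3.1(c) give the exact minimax risk.

**Corollary 3.1.** *Assume (3.1) and $\limsup\gamma<\gamma_*$. Then*
$$\inf_{\hat G}\sup_{\theta\in\Theta_p(s,\vartheta)}E\{R(\hat G)-R_{\rm opt}\}\sim\mathcal E(\gamma).$$
*If $\gamma\to0$, this is asymptotic to $\lambda_{\max}(J^{-1}H)\,s\log(p/s)/n$.*

The least favorable prior places a part $Q$ of the discriminant space on known coordinates and hides the rest. Fix $\epsilon\in(0,1)$ and $Q\ne I$ with $D(Q)\le(1-\epsilon)\gamma$. Put $\tau=\operatorname{tr}(I-Q)$ and $q=\lfloor(p-r)/s\rfloor$.

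Join $Q$ to $I$ by raising its eigenvalues to one, one at a time. Cut this path at its corners. Add cuts that divide the total gain in $\mathcal N$ into $\lfloor(1-\epsilon/2)s\rfloor$ equal parts, and cuts that divide the total gain in trace into $\lfloor\epsilon s/4\rfloor$ equal parts. For large $s$ there are $h\le s-r$ pieces, and piece $i$ adds a matrix $v_iv_i^\top$. Write $Q_A=Q+\sum_{i\in A}v_iv_i^\top$, so that $Q_{[h]}=I$. Since $\log q\sim\log(p/s)$ and $1-\epsilon<(1-\epsilon/2)^2$, we eventually have
$$n\{\mathcal N(Q_{[i]})-\mathcal N(Q_{[i-1]})\}\le(1-\epsilon/2)\log q,\qquad|v_i|^2\le\frac{5\tau}{\epsilon s}.\tag{3.3}$$

Let $z_0$ denote the first $r$ coordinates of $z\in\mathbb R^p$. Label $hq$ of the other coordinates as $z_{i,b}$, with $i\in[h]$ and $b\in[q]$. For $u\in[q]^h$, define $B_u$ and the parameter $\theta_u$, with weights $\omega_j$, by
$$B_u^\top z=Q^{1/2}z_0+\sum_{i\le h}v_iz_{i,u_i},\qquad\mu_j=B_ua_j,\qquad\Sigma=I-B_u(I-\Gamma)B_u^\top.\tag{3.4}$$
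Then $B_u^\top B_u=I$, $V=I$ and $\theta_u\in\Theta_p(s,\vartheta)$. Write $P_u=P_{\theta_u}$. Draw $u$ uniformly, and let $\nu_n$ be its posterior law given the data. Define the overlap and its average under a law $\nu$ by
$$\rho(u,u')=\frac{|\{i:u_i=u_i'\}|}{s},\qquad\kappa(\nu)=\iint\rho\,d\nu\,d\nu .$$

**Lemma 3.4.** *We have $E\,\kappa(\nu_n)\to0$, uniformly in $Q$.*

**Lemma 3.5.** *For every $\epsilon'>0$ there is $\kappa_0=\kappa_0(\epsilon,\epsilon',\mathcal K)>0$ with the following property. If $\kappa(\nu)\le\kappa_0$, then every measurable $G:\mathbb R^p\to[K]$ satisfies*
$$\int P_u\{G(Z)\ne Y\}\,d\nu(u)\ge\mathcal R(Q)-\epsilon'\tau .$$

**Remark 2.** Every $P_u$ has mean zero and total covariance $I$. Thus knowing the mean, the total covariance and the shape would not reduce the minimax risk in Corollary 3.1, to first order.

## 4. Two-class Gaussian Mixtures

For two classes the result covers every sample size. Fix $\omega\in(0,1)$ and $\Delta>0$, and write $\Theta$ for the corresponding class $\Theta_p(s,\vartheta)$. Put $\sigma^2=1/(1+\omega\bar\omega\Delta^2)$ and $\pi_j=P(Y=j\mid Z)$. Then
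$$J=\frac{1-\Delta^2E(\pi_1\pi_2)}{\sigma^2}-1,\qquad H=\frac{\Delta\sqrt{\omega\bar\omega}}{\sigma^2}\,\phi\Big(\frac\Delta2\Big)\exp\Big\{-\frac{\log^2(\omega/\bar\omega)}{2\Delta^2}\Big\}.\tag{4.1}$$
Exchanging the labels changes the sign of $\beta$. We therefore use the loss
$$\mathrm{loss}(\hat\beta)=\min\{\|\hat\beta-\beta\|_\Sigma^2,\ \|\hat\beta+\beta\|_\Sigma^2,\ A_0\},$$
where $A_0\ge\Delta^2$ is any fixed number.

**Theorem 4.1.** *Assume (3.1), with $n$ arbitrary, and define $\Delta_\gamma$ by (1.2). Then*
$$\inf_{\hat G}\sup_\Theta E\{R(\hat G)-R_{\rm opt}\}\sim R_\omega(\Delta_\gamma)-R_\omega(\Delta),\qquad\inf_{\hat\beta}\sup_\Theta E\,\mathrm{loss}(\hat\beta)\sim\Delta^2-\Delta_\gamma^2 .$$

The next result supplies the constants in Theorems 3.1–3.3 of [4], under the parameter restrictions used there. Let $\Theta'$ be the subset of $\Theta$ on which the eigenvalues of $\Sigma$ lie in $[1/M,M]$ and $\|\beta\|_1\le M_b$. This set is empty unless $\Delta\le M_b\sqrt M$.

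**Corollary 4.1.** *Let $M>1$ and $\Delta<M_b\sqrt M$. Assume (3.1) and $s=o(\sqrt{n/\log p})$. Then*
$$\inf_{\hat G}\sup_{\Theta'}E\{R(\hat G)-R_{\rm opt}\}\sim\frac HJ\cdot\frac{s\log(p/s)}n,$$
$$\inf_{\hat\beta}\sup_{\Theta'}E\min_\pm\|\hat\beta\pm\beta\|_2^2\sim\frac{2M\Delta^2}{\sigma^2J}\cdot\frac{s\log(p/s)}n .$$

**Remark 3.** We do not identify the constant for bounded $s$. In that case Lemma 3.2(a) still gives the order $s\log(ep/s)/n$, for every $\Sigma$ and every fixed $\Delta$. For $K\ge3$ and $\gamma\ge\gamma_*$, Theorem 3.2 remains valid, but we do not prove a matching upper bound.

## 5. Proofs

The technical Lemmas 2.1, 3.1 and 3.2 are proved last, in Section 5.4.

### 5.1. Proof of the upper bound

*Proof of Lemma 3.3.* Let $\mathcal L_U$ be the product of $g_U$ over the batch, and let $\mathcal L=\mathcal L_{\mathbb R^p}$. The conclusion $\Lambda_{S^*}>\max_i\Lambda_{S_i}$ follows from the three inequalities
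$$\max_i\Lambda_{S_i}\le k^{1+\eta/4}\mathcal L_U,\qquad\mathcal L>k^{1+\eta/2}\mathcal L_U,\qquad\Lambda_{S^*}\ge k^{-\eta/4}\mathcal L.$$
We bound the probability that each one fails.

Under $P^{\rm g}$, the denominator of (2.2) is at least the true joint density of the $y_i$. Hence $E^{\rm g}\Lambda_{S_i}\le1$. Since $\Lambda_{S_i}$ depends on the batch only through its projection on $U$,
$$E(\Lambda_{S_i}/\mathcal L_U)=E^{\rm g}\Lambda_{S_i}\le1 .$$
By Markov's inequality and a union bound, the first inequality fails with probability at most $k^{-\eta/4}$.

By Lemmas 2.1 and 3.1(b), $\log(\mathcal L/\mathcal L_U)$ has mean $x=mD(U)$ and variance at most $Cx$. The assumption $x>(1+\eta)\log k$ gives $x-(1+\eta/2)\log k\ge\eta x/4$. By Chebyshev's inequality, the second inequality fails with probability at most $C/(\eta^2\log k)$.

For the third, put $U^*=\tilde{\mathcal B}_{S^*}$. The score is invariant under affine changes of coordinates, so we may assume that the $y_i$ have mean zero and identity covariance. Let $f$ be their true density, and let $\bar y$ and $\hat V$ be their empirical mean and covariance. Then $g_{U^*}=f/\phi$, and
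$$\log\frac{\mathcal L}{\Lambda_{S^*}}=\log\frac{\mathcal L}{\mathcal L_{U^*}}+\sum_i\log\frac{f(y_i)}{\tilde f_{S^*}(y_i)}+\frac m2\big\{|\bar y|^2+\operatorname{tr}(\hat V-I)-\log\det\hat V\big\}.$$
We may assume that $m$ is large, since otherwise the claimed bound is vacuous. Then $\delta_*\le m^{-1/2}\le c$.

Let $X$ be either of the first two terms. Lemma 3.2 gives $EX\le Cm\delta_*^2\le C$, and $Ee^{-X}=1$. Hence $EX_-\le1$ and $EX_+\le C$.

When $\hat V\succeq I/2$, the last term is at most $m(|\bar y|^2+\|\hat V-I\|_F^2)$. This bound has expectation at most $C$, because the $y_i$ have bounded dimension and bounded fourth moments. For the same reason $P(\hat V\not\succeq I/2)\le C/m$. By Markov's inequality, the third inequality fails with probability at most $C/(\eta\log k)+C/m$. ∎

*Proof of Proposition 3.1.* The algorithm uses $O(\eta^{-1}\log p)$ values of $d$, and each contributes at most $K(k^2+1)$ dimensions. By (3.1),
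$$\frac{\log p}{s\log(p/s)}=\frac1s+\frac{\log s}{s\log(p/s)}\to0 .$$
This proves the bound on the dimension.

Eventually some value $d$ in the grid lies in $[s,(1+2\eta)s]$. Fix this $d$, and choose $S^*$ of size $d$. By data processing, enlarging a subspace cannot increase $D$. Step 2(a) and Lemma 3.2(c) therefore give $E\,D(\hat U)^2\le C\gamma^2$.

We have $L\to\infty$, and eventually $n\gamma\le L\log k\le(1+4\eta)(1+3\eta)n\gamma$. Since $\gamma\le\gamma_*$, it follows for large $k$ that
$$(1-10\eta)\log k\le m\gamma\le\log k.\tag{5.1}$$
In particular $m\ge c\log k$. The pilot fit on $S^*$ is made in dimension $d$, so
$$P(m\delta_*^2>1)\le\frac{Cmd}{\eta n}\le\frac{C\log k}{\eta\log(p/s)}\to0 .$$
Condition from now on on a pilot sample with $m\delta_*^2\le1$.

Call round $\ell$ *bad* if $mD(U_\ell)>(1+\eta)\log k$. Let $L_b$ be the number of bad rounds, and let $L_w$ be the number of rounds won by $S^*$. Batch $\ell$ is independent of the past and of the draws in round $\ell$. By Lemma 3.3, for large $k$, $S^*$ wins each bad round with conditional probability at least $1-\eta$. Chebyshev's inequality for martingales gives, with probability $1-o(1)$,
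$$L_w\ge(1-\eta)L_b-\eta L/2\ge L_b-3\eta L/2.\tag{5.2}$$

Next condition on the past and on batch $\ell$, but not on the draws. The expected share of the weight held by winners is the probability that one more independent draw strictly beats the $k$ drawn supports. By exchangeability, this is at most $1/(k+1)$. So the expected total weight at most doubles in each round.

The initial total weight is at most $(ep/d)^d$, and the final weight of $S^*$ is $k^{L_w}$. By Markov's inequality, $k^{L_w}\le4^L(ep/d)^d$ with probability at least $1-2^{-L}$. If $\log k\ge3/\eta$, this gives
$$L_w\le\frac{\eta L}2+\frac L{1+4\eta}\le\Big(1-\frac{5\eta}2\Big)L.\tag{5.3}$$

By (5.2) and (5.3), $L_b\le(1-\eta)L$. On this event, step 2(d) selects only bad rounds with probability at most $(1-\eta)^k$. If it selects a round $\ell$ that is not bad, then (5.1) yields
$$D(\hat U)\le D(U_\ell)\le\frac{1+\eta}{1-10\eta}\,\gamma\le(1+15\eta)\gamma.\qquad∎$$

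*Proof of Theorem 3.1.* Constants may now depend on $\gamma_0$. Take $\gamma_1=(\gamma_0+\gamma_*)/2$, and let $\eta$ be so small that $(1+15\eta)\gamma_0\le\gamma_1$.

By compactness and the definition of $\gamma_*$, the bound $D(Q)\le\gamma_1$ implies $|Q^{1/2}(a_j-a_l)|\ge c$ for all $j\ne l$. By Lemma 2.1, $Z_{\hat U}$ is then a $c_0$-regular mixture on the event $\{D(\hat U)\le\gamma_1\}$, for a fixed $c_0>0$. Write
$$X=R(\hat G)-R_{\rm opt}=\{\mathcal R(Q(\hat U))-\mathcal R(I)\}+X'.$$
Since $\mathcal D_3$ is independent of $\hat U$, Lemma 3.2(a) and Proposition 3.1 give
$$E\big[X'^2;\ D(\hat U)\le\gamma_1\big]\le C\,E\Big(\frac{\dim\hat U}{\eta n}\Big)^2=o(\gamma^2).$$
On the complementary event, $X\le1\le D(\hat U)/\gamma_1$. With Lemma 3.1(b) and Proposition 3.1, this shows that eventually $EX^2\le C\gamma^2$, where $C$ does not depend on $\eta$ or $k$.

By (3.2) and Proposition 3.1,
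$$P\{X>\mathcal E((1+15\eta)\gamma)+\eta\gamma\}\le(1-\eta)^k+o(1).$$
The Cauchy–Schwarz inequality now gives
$$EX\le\mathcal E((1+15\eta)\gamma)+\eta\gamma+C\gamma\{(1-\eta)^k+o(1)\}^{1/2}.$$
Both assertions follow from Lemma 3.1(c), on choosing first $\eta$ small and then $k$ large. ∎

### 5.2. Proof of the lower bound

The law of $(Y,Z_0)$ under each $P_u$ is that of $(Y,T_Q)$. Let $P_0$ give $(Y,Z_0)$ this law and make all other coordinates independent standard normal.

*Proof of Lemma 3.4.* We use a first moment calculation under the planted law; see [14] for related arguments. For $A\subseteq[h]$, let $U_A$ be the coordinate subspace of $z_0$ and $(z_{i,u_i})_{i\in A}$. Under $P_u$ we have $Q(U_A)=Q_A$.

Since $V=I$, $\mathcal N(Q_A)$ equals $\frac12(r+|A|)\log(2\pi e)$ minus the differential entropy of these coordinates. Entropy is submodular, so $A\mapsto\mathcal N(Q_A)$ has increasing increments. As in Shapley's construction for convex games [19], adding the elements of $A$ in order and using (3.3) gives
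$$n\{\mathcal N(Q_A)-\mathcal N(Q)\}\le n\sum_{i\in A}\{\mathcal N(Q_{[i]})-\mathcal N(Q_{[i-1]})\}\le(1-\epsilon/2)|A|\log q.\tag{5.4}$$

Let $\mathcal L_{u'}$ be the likelihood ratio of the $n$ unlabeled observations under $P_{u'}$ against $P_0$. Fix $\alpha\in(0,1)$, and put
$$\bar{\mathcal L}=q^{-h}\sum_{u'}\mathcal L_{u'},\qquad F=q^{-h}\sum_{u':\,\rho(u,u')\ge\alpha}\mathcal L_{u'} .$$
Then $\nu_n\{u':\rho(u,u')\ge\alpha\}=F/\bar{\mathcal L}$.

Work under $P_u$, and condition on the coordinates in $U_{[h]}$ of all observations. The remaining coordinates are independent standard normal. If $u'$ agrees with $u$ exactly on $A$, integrating them out shows that the conditional mean of $\mathcal L_{u'}$ is
$$\mathcal M_A=\prod_{b=1}^n\frac{g_{U_A}}{g_{U_\emptyset}}(Z^{(b)}).$$
Here we used that $P_u$ and $P_{u'}$ give $Z_{U_A}$ the same law. There are at most $q^{h-|A|}$ such $u'$. For $\lambda\in(0,1)$, conditional Jensen and the subadditivity of $x^\lambda$ give
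$$EF^\lambda\le\sum_{|A|\ge\alpha s}q^{-\lambda|A|}E\mathcal M_A^\lambda .$$

The variable $\log\mathcal M_A$ is a sum of $n$ independent copies of $\xi_{U_\emptyset}-\xi_{U_A}$. Its mean is the left side of (5.4). Also $\operatorname{tr}(I-Q_A)\le\tau$ and $n\tau\le Cn\gamma\le Cs\log q$. By (2.1) and Cauchy–Schwarz, for small $\lambda$,
$$\log E\mathcal M_A^\lambda\le\lambda(1-\epsilon/2)|A|\log q+C\lambda^2s\log q .$$
Take $\lambda=c\epsilon\alpha$ with $c$ small. Then $EF^\lambda\le2^sq^{-\lambda\epsilon\alpha s/4}\to0$.

Finally, $\bar{\mathcal L}$ is the density of the marginal law of the data with respect to their law under $P_0$. Hence $P(\bar{\mathcal L}\le x)\le x$ for all $x>0$, and $F/\bar{\mathcal L}\to0$ in probability. Thus $\limsup E\kappa(\nu_n)\le\alpha$, and $\alpha$ was arbitrary. ∎

*Proof of Lemma 3.5.* We use two Gaussian inequalities. Let $(X,X')$ be centered and jointly Gaussian with equal marginal laws, and let $\psi$ be smooth. Then
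$$|\operatorname{Cov}(\psi(X),\psi(X'))|\le\|\operatorname{Cov}(X,X')\|\,E|\nabla\psi(X)|^2,\tag{5.5}$$
$$E|\psi(X)-E\psi(X)|^4\le C\|\operatorname{Cov}X\|^2\,E|\nabla\psi(X)|^4.\tag{5.6}$$
The first follows from Gaussian interpolation [10] and Cauchy–Schwarz. The second is the Poincaré inequality in $L^4$ [17].

Put $W_u=\sum_iv_iZ_{i,u_i}$. Under $P_0$ it has law $N(0,I-Q)$ and is independent of $(Y,Z_0)$. By (3.3), $\|\operatorname{Cov}(W_u,W_{u'})\|\le5\tau\rho(u,u')/\epsilon$.

Let $g_j=\phi_\Gamma(\cdot-a_j)/\phi$. The density of $(Y,Z)$ under $P_u$ with respect to $P_0$ is $\psi_Y(Z_0,W_u)$, where
$$\psi_j(x,w)=\frac{g_j(Q^{1/2}x+w)}{E_0\,g_j(Q^{1/2}x+W_u)} .$$
Since $\Gamma\preceq I$, $\log g_j$ is a concave quadratic. Its gradient $b$ at $Q^{1/2}x$ satisfies $|b|\le C(1+|x|)$. Concavity in the numerator and Jensen's inequality in the denominator give $\psi_j\le Ce^{b^\top w}$. Hence $|\nabla_w\psi_j|\le C(1+|x|+|w|)e^{b^\top w}$, and
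$$\{E_0|\nabla_w\psi_j(x,W_u)|^4\}^{1/4}\le\Psi(x):=C(1+|x|)e^{C\tau|x|^2},$$
where we take $\Psi\ge1$.

Put $\zeta_j=\int\{\psi_j(Z_0,W_u)-1\}\,d\nu(u)$, $\zeta=\sum_j|\zeta_j|$ and $\kappa=\kappa(\nu)$. Let $E_x$ denote expectation under $P_0$ given $Z_0=x$. Then $E_x\zeta_j=0$ and $E_x\zeta\le2K$. By (5.5), (5.6) and Cauchy–Schwarz,
$$E_x\zeta^2\le C_\epsilon\kappa\tau\Psi^2,\qquad E_x\zeta^4\le C\tau^2\Psi^4,\qquad E_x\zeta^3\le C_\epsilon\sqrt\kappa\,\tau^{3/2}\Psi^3 .$$

Let $\pi_j(x)=P_0(Y=j\mid Z_0=x)$, and let $G_0(x)$ maximize $\pi_j(x)$. Let $a(x)$ be the gap between the two largest of these probabilities. The average success probability of $G$ is $E_0[\pi_G(1+\zeta_G)]$, and that of $G_0$ is $1-\mathcal R(Q)$. The first exceeds the second by at most $E_0(\zeta-a(Z_0))_+$. Since $(\zeta-a)_+\le\min(\zeta,\zeta^3/a^2)$, this is at most
$$\int\min\Big\{2K,\ C_\epsilon\sqrt\kappa\,\Psi(x)^3\min\Big(\sqrt\tau,\frac{\tau^{3/2}}{a(x)^2}\Big)\Big\}f_Q(x)\,dx.\tag{5.7}$$
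Note that $f_Q(x)\le Ce^{-|x|^2/3}$.

Suppose first that $\tau\le\tau_0$, where $\tau_0$ is a small constant. Then $\Psi^3f_Q\le Ce^{-|x|^2/4}$ and $Q\succeq I/2$. Each $\log(\pi_j/\pi_l)$ is affine, with gradient of norm at least $c$. So $a(x)\ge c\min\{1,d(x)\}$, where $d(x)$ is the distance to a union of at most $K^2$ hyperplanes. Because $\int_0^\infty\min(\sqrt\tau,\tau^{3/2}/y^2)\,dy=2\tau$, the integral (5.7) is at most $C_\epsilon\sqrt\kappa\,\tau$.

Suppose next that $\tau_0<\tau\le r$. Use the bounds $\Psi(x)\le C(1+|x|)e^{Cr|x|^2}$ and $f_Q(x)\le Ce^{-|x|^2/3}$. By dominated convergence, (5.7) tends to zero as $\kappa\to0$, uniformly in $Q$ and $\vartheta$.

In both cases (5.7) is at most $\epsilon'\tau$ once $\kappa$ is small enough. ∎

*Proof of Theorem 3.2.* Let $Q$ attain the maximum that defines $\mathcal E((1-\epsilon)\gamma)$, and use the prior (3.4). Condition on the data and on any randomization used by $\hat G$. Fix a permutation $\varsigma$ of the labels, and let
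$$\mathcal A=\big\{u:\ P_u\{\varsigma(\hat G(Z))\ne Y\}<\mathcal R(Q)-\epsilon\tau\big\}.$$
If $\nu_n(\mathcal A)>0$, then Lemma 3.5 with $\epsilon'=\epsilon$ forces
$$\kappa_0<\kappa(\nu_n(\cdot\mid\mathcal A))\le\kappa(\nu_n)/\nu_n(\mathcal A)^2 .$$
Hence $P(u\in\mathcal A)\le\{E\kappa(\nu_n)/\kappa_0\}^{1/2}$. By Lemma 3.4 this tends to zero, uniformly in $\hat G$. A union bound over $\varsigma$ shows that, with probability tending to one,
$$R(\hat G)-R_{\rm opt}\ge\mathcal E((1-\epsilon)\gamma)-\epsilon\tau .$$
Lemma 3.1 gives $\tau\le C(\gamma\wedge1)\le C\mathcal E(\gamma)$. Since $\epsilon$ is arbitrary, the theorem follows from Lemma 3.1(c). ∎

### 5.3. Proofs for two classes

Here $r=1$, $\Gamma=\sigma^2$, $a_1=\omega\sigma\Delta$, $a_2=-\bar\omega\sigma\Delta$ and $\beta=(\Delta/\sigma)B$. We have
$$-(\log f_I)''(x)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}(a_Y\mid T=x),$$
and taking expectations gives $J$ in (4.1). Evaluating $p_1$ at the point where $p_1=p_2$ gives $H$.

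For $Q=t\in[0,1]$, the mixture $T_t$ has separation $\Delta(t)$, where
$$\Delta^2-\Delta(t)^2=\frac{\Delta^2(1-t)}{1-t+t\sigma^2}.\tag{5.8}$$
Thus $\mathcal N(t)=\mathcal N_\omega(\Delta(t))$ and $\mathcal R(t)=R_\omega(\Delta(t))$. The first is strictly increasing by Lemma 3.1(a), and the second is decreasing. Define $t_\gamma$ by $\Delta(t_\gamma)=\Delta_\gamma$. Then $\mathcal E(\gamma)=R_\omega(\Delta_\gamma)-R_\omega(\Delta)$ and $\gamma_*=\mathcal N_\omega(\Delta)$. As $\gamma\to0$,
$$1-t_\gamma\sim\frac{2\gamma}J,\qquad\Delta^2-\Delta_\gamma^2\sim\frac{2\Delta^2\gamma}{\sigma^2J}.\tag{5.9}$$
In particular, the last two assertions of Lemma 3.1(c) also hold for the function $\gamma\mapsto\Delta^2-\Delta_\gamma^2$.

*Proof of Theorem 4.1.* By passing to subsequences, we may assume that $\gamma$ converges in $[0,\infty]$. If the limit is at least $\gamma_*$, then $\Delta_\gamma\to0$, and a constant rule and $\hat\beta=0$ attain the two upper bounds. Otherwise Theorem 3.1 applies. Together with Theorem 3.2, this proves the assertion on clustering.

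For estimation, note that the discriminant vector of $Z_U$, viewed as an element of $U$, is the $\Sigma$-orthogonal projection $\beta_U$ of $\beta$. Its $\Sigma$-norm is $\Delta(Q(U))$. So for $b\in U$,
$$\|b-\beta\|_\Sigma^2=\Delta^2-\Delta(Q(U))^2+\|b-\beta_U\|_\Sigma^2.\tag{5.10}$$

When $\lim\gamma<\gamma_*$, let $\hat\beta\in\hat U$ be the discriminant vector fitted in step 3 of Algorithm 1. Let $\delta$ be the variable of Lemma 3.2 for this fit. On the event $\{D(\hat U)\le\gamma_1\}$, (5.10) and Lemma 3.2(b) give
$$\mathrm{loss}(\hat\beta)\le\Delta^2-\Delta(Q(\hat U))^2+C\delta^2 .$$
This also holds when $\delta>c$, because the loss is bounded. By (5.8), $\Delta^2-\Delta(Q(\hat U))^2\le CD(\hat U)$. The proof of Theorem 3.1 therefore applies with $\Delta^2-\Delta(Q)^2$ in place of $\mathcal R(Q)-\mathcal R(I)$, and gives the upper bound.

For the lower bound, use the prior (3.4) with $Q=t=t_{(1-\epsilon)\gamma}$. Write $B_u=(\sqrt t,\sqrt{1-t}\,w_u)$, where $|w_u|=1$. By (3.3), $0\le w_u^\top w_{u'}\le5\rho(u,u')/\epsilon$. Every unit vector $\hat w$ computed from the data satisfies
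$$\int(\hat w^\top w_u)^2\,d\nu_n(u)\le\Big\|\int w_uw_u^\top\,d\nu_n(u)\Big\|_F\le\{5\kappa(\nu_n)/\epsilon\}^{1/2}.$$
By Lemma 3.4,
$$E(\hat w^\top w_u)^2\to0\quad\text{uniformly in }\hat w.\tag{5.11}$$
Given an estimator $\hat\beta$, choose $\hat w$ so that the last $p-1$ coordinates of $\hat\beta$ are a multiple of $\hat w$. By Cauchy–Schwarz, $Q(\operatorname{span}\hat\beta)\le t+(1-t)(\hat w^\top w_u)^2$. Then (5.8) and (5.10) give
$$\mathrm{loss}(\hat\beta)\ge\{1-(\hat w^\top w_u)^2\}\{\Delta^2-\Delta(t)^2\}.$$
Take expectations, apply (5.11), and let $\epsilon\to0$. ∎

*Proof of Corollary 4.1.* Here $\gamma\to0$. The upper bound for clustering follows from Corollary 3.1. For estimation, project $\hat\beta$ onto the Euclidean ball of radius $M_b$. If $A_0\ge4M_b^2/M$, the squared Euclidean loss of the projection is at most $M\,\mathrm{loss}(\hat\beta)$. Theorem 4.1 and (5.9) then give the upper bound.

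For the lower bounds, take $M'\in(1,M)$ with $\Delta<M_b\sqrt{M'}$. In the prior just used, multiply the first coordinate of $Z$ by $\sqrt{M'}/\sigma$ and the others by $1/\sqrt{M'}$. This known invertible map does not change the clustering problem. Since $t\to1$, the new $\Sigma$ is within $o(1)$ of $\operatorname{diag}(M',1/M',\dots,1/M')$ in operator norm. The new discriminant vector is
$$\beta=\Big(\Delta\sqrt{t/M'},\ \frac\Delta\sigma\sqrt{M'(1-t)}\,w_u\Big).$$
Thus $\|\beta\|_1\le\Delta/\sqrt{M'}+O(\sqrt{s\gamma})$, and $s\gamma\to0$ by assumption. So the prior is eventually supported on $\Theta'$, and the proof of Theorem 3.2 gives the lower bound for clustering.

By (5.11), the Euclidean risk is at least $(1-o(1))M'\Delta^2(1-t)/\sigma^2$. Apply (5.9), and let $\epsilon\to0$ and $M'\to M$. ∎

### 5.4. Proofs of the technical lemmas

*Proof of Lemma 2.1.* Both $V$ and $\Sigma$ map $\mathcal B$ onto the span of the vectors $\mu_j-\mu$. So if $v$ is $V$-orthogonal to $\mathcal B$, then $v^\top(\mu_j-\mu)=0$ and $v^\top\Sigma B=0$. The variables $v^\top(Z-\mu)$ of this kind are jointly Gaussian, are independent of $(Y,T)$, and have the same law under $P$ and $P^{\rm g}$. Hence class $j$ has density $g_j(T)$ with respect to $P^{\rm g}$, where $g_j=\phi_\Gamma(\cdot-a_j)/\phi$.

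Put $X=(\Pi_UB)^\top(Z-\mu)$. Under $P^{\rm g}$, the law of $T$ given $Z_U$ is $N(X,I-Q)$. So the likelihood ratio of class $j$ based on $Z_U$ is $\bar g_j(X)$, where $\bar g_j(x)=E\,g_j(x+(I-Q)^{1/2}W)$.

Now write $\Pi_UB=BQ+B'$. The columns of $B'$ are $V$-orthogonal to $\mathcal B$, and $B'^\top VB'=Q-Q^2$. Under $P$, therefore, $(Y,T,X)$ has the law of $(Y,T,Q^{1/2}T_Q)$. The Gaussian kernel taking $T$ to $T_Q$ is reversible with respect to $\phi$. Hence $\bar g_j(Q^{1/2}y)\phi(y)$ is the density of $T_Q$ given $Y=j$.

Thus $Y$ and the class likelihood ratios have the same joint law for $Z_U$ as for $T_Q$. This proves every claim except (2.1). It also shows that $\xi_U$ has the law of
$$\log(f_I/\phi)(T)-\log(f_Q/\phi)(T_Q).$$

The components of $f_Q$ have means $Q^{1/2}a_j$ and covariance $I-Q^{1/2}(I-\Gamma)Q^{1/2}$, whose eigenvalues lie in $[c,1]$. So $\log(f_Q/\phi)(y)$ has derivatives $O(1+|y|)$ in $y$ and $O(1+|y|^2)$ in the matrix $Q^{1/2}$. With $\tau=\operatorname{tr}(I-Q)$, we have $\|I-Q^{1/2}\|\le\sqrt\tau$ and $|T_Q-T|\le\sqrt\tau(|T|+|W|)$. The displayed difference is therefore at most $C\sqrt\tau(1+|T|^2+|W|^2)$ in absolute value. Its sub-exponential norm is at most $C\sqrt\tau$, and (2.1) follows. ∎

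*Proof of Lemma 3.1.* (a) Continuity follows from dominated convergence. For $Q\succ0$, the vector $Q^{-1/2}T_Q$ is a mixture with means $a_j$ and common covariance $\Gamma'=\Gamma+Q^{-1}-I$. De Bruijn's identity [16] states that the gradient of its entropy in $\Gamma'$ is half its Fisher information matrix. Since $T_Q$ has identity covariance, the chain rule gives
$$\nabla\mathcal N(Q)=\tfrac12Q^{-1/2}(\mathcal I_Q-I)Q^{-1/2},$$
where $\mathcal I_Q$ is the Fisher information matrix of $f_Q$. The matrix $\mathcal I_Q-I$ is the second moment of $\nabla\log(f_Q/\phi)(T_Q)$. If it had a null vector $v\ne0$, then $v^\top T_Q$ would be normal. This is impossible, because the $a_j$ are centered and span $\mathbb R^r$.

Next, $\mathcal R(Q)=1-\int\max_j\omega_j\phi_{\Gamma'}(x-a_j)\,dx$, and ties occur on a null set. By dominated convergence and the heat equation, this is continuously differentiable in $\Gamma'$, with gradient continuous also in $\vartheta$. At $\Gamma'=\Gamma$ the gradient is $-\frac12\sum_j\int_{\mathcal C_j}\nabla^2p_j$. On a face $\mathcal C_j\cap\mathcal C_l$, we have $\nabla p_j-\nabla p_l=p_jw_{jl}$, and the outer normal of $\mathcal C_j$ is $-w_{jl}/|w_{jl}|$. By the divergence theorem, the gradient equals $H/2$. Hence $\nabla\mathcal R(I)=-H/2$. At least two cells have nonempty interior, so $H\ne0$.

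(b) Near $I$ the bounds follow from (a). By (a), $\mathcal N$ increases strictly along the segment from any $Q\ne I$ to $I$, so $D(Q)>0$. Compactness then gives the bounds away from $I$. The inequality $\mathcal R(Q)\ge\mathcal R(I)$ is data processing.

(c) As $\gamma\to0$, (a) and (b) show that $\mathcal E(\gamma)/\gamma$ tends uniformly to
$$\max_{A\succeq0,\,A\ne0}\frac{\operatorname{tr}(HA)}{\operatorname{tr}(JA)}=\lambda_{\max}(J^{-1}H).$$
For $\gamma>0$, moving toward $I$ shows that every feasible point of (3.2) is a limit of strictly feasible points. By the maximum theorem, $\mathcal E$ is continuous in $(\vartheta,\gamma)$. So $\mathcal E(\gamma)/\gamma$ extends to a positive continuous function on $\mathcal K\times[0,\infty)$. Since $\mathcal E$ is constant for $\gamma\ge\mathcal N(I)$, the remaining claims follow. ∎

*Proof of Lemma 3.2.* Let $\delta=\sup_A|P_{\tilde\theta}(Z\in A)-P_\theta(Z\in A)|$, the supremum being over the half-spaces used by $\mathrm{Fit}_d$. Then $\delta$ is at most $1/n'$ plus twice the uniform deviation of the empirical law over this class.

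The class is a union of $\binom{p'}{2d\wedge p'}$ classes of VC dimension at most $2d+1$. By Sauer's lemma, its VC dimension $v$ is at most $Cd\log(ep'/d)$. The expected uniform deviation is at most $C\sqrt{v/n'}$ [6], and the bounded differences inequality gives the bound on $E\delta^4$.

Project both mixtures onto $U=\mathcal B+\tilde{\mathcal B}$, using $V$-orthonormal coordinates centered at $\mu$. This preserves the discriminant vectors and Bayes rules of both. The dimension of $U$ is at most $2K-2$, and every vector in $U$ is $2d$-sparse. The projection of $\theta$ lies in a compact set of parameters that depends only on $c_0$ and $K$. We claim that the projected parameters satisfy, after relabelling,
$$|\tilde\theta-\theta|\le C\delta\quad\text{whenever }\delta\le c.\tag{5.12}$$

We argue by first order identifiability, as in [9]. Suppose that (5.12) fails. Then in some fixed dimension there are parameters $\theta_i\to\theta_\infty$ and $\theta_i'$, with half-space distances $\delta_i\to0$, such that $\delta_i/|\theta_i'-\theta_i|\to0$ under the best labelling.

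By the Cramér–Wold theorem, the mixtures given by $\theta_i'$ converge weakly to the one given by $\theta_\infty$. So their common covariance matrices are bounded and their mixing laws are tight. Any limit covariance is nonsingular, because the limit mixture has a density and any limit mixing law has at most $K$ atoms. Finite Gaussian mixtures are identifiable [23]. It follows that $\theta_i'\to\theta_\infty$ after relabelling.

Pass to a subsequence along which $(\theta_i'-\theta_i)/|\theta_i'-\theta_i|$ tends to a unit vector $(\dot\omega_j,\dot\mu_j,\dot\Sigma)$. The derivative of the mixture law at $\theta_\infty$ in this direction is a finite signed measure that vanishes on all half-spaces. Its Fourier transform is therefore zero:
$$\sum_je^{\mathrm ix^\top\mu_j}\Big(\dot\omega_j+\mathrm i\,\omega_jx^\top\dot\mu_j-\tfrac12\omega_jx^\top\dot\Sigma x\Big)=0\quad\text{for all }x.$$
Exponentials with distinct frequencies are linearly independent over the polynomials. So the direction is zero, which is a contradiction. This proves (5.12).

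Part (b) follows from (5.12), since the $\beta_j$ are smooth functions of the parameter. For the divergence, note that the two laws of $(Y,Z_U)$ have divergence at most $C\delta^2$, and apply data processing.

Parts (a) and (c) are trivial if $\delta>c$, so assume $\delta\le c$. The true and fitted log-odds at a point $x$ then differ by at most $C\delta(1+|x|)$. Where the two rules disagree, the true log-odds between their choices is at most $C\delta(1+|x|)$, and so is the conditional excess error. These log-odds are affine with gradients of norm at least $c$, and the projected density is at most $Ce^{-|x|^2/3}$. Summing over the shells $i-1\le|x|<i$ bounds the excess error by $C\delta^2$. This proves (a).

For (c), we have $\beta_j=B\Gamma^{-1}(a_j-a_1)$. So the columns of $B$ are linear combinations of the $\beta_j$, with coefficients bounded over $\mathcal K$. By (b), their $V$-distances to $\tilde{\mathcal B}$ are at most $C\delta$. The sum of the squared distances is $\operatorname{tr}(I-Q(\tilde{\mathcal B}))$, and Lemma 3.1(b) completes the proof. ∎
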